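# Stability of Kernel Warping from the First Layer Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Ganapathiraman and Zhang proved that convolutional kernel networks remain stable under diffeomorphisms when their layers are warped by spatially Lipschitz operators. Their proof moves the deformation through every layer, using a commutator bound for the warps and two estimates of Bietti and Mairal. We give a shorter, self-contained proof. The first warp already absorbs the deformation, so the remaining layers need only be nonexpansive. Every estimate follows from changes of variables, elementary calculus and Young's inequality. The resulting bound implies the original one and does not grow with depth. The same tools also cover warps that contain an identity component.

## 1 Introduction

A useful representation of images should change little when an image is slightly deformed. Mallat [1] made this requirement quantitative for scattering transforms, and Bietti and Mairal [2] established it for convolutional kernel networks (CKNs) [3]. Ma, Ganapathiraman and Zhang [4] then inserted data-dependent *warping operators* into CKNs to encode further invariances. Their main stability result [4, Theorem 5] is the subject of this paper.

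The usual proof of such a result exchanges the deformation with one layer at a time, pays a commutator for each exchange, and removes the deformation at the last pooling. This is the plan of [1, 2], of Qiu et al. [5] for convolutional networks, and of Getter and Trapasso [6] for wave-packet scattering. In [4] it has four ingredients: a decomposition over layers (Lemma 1), a commutator bound for warps (Theorem 4), and Lemmas 5 and 6 of [2], which rest on Schur's test. We know of no other proof for warped networks.

A shorter route is the decoupling argument of Wiatowski and Bölcskei [7], which bounds the deformation error at the input and then uses only nonexpansiveness. However, it requires regular inputs, such as band-limited ones, whereas the theorem of [4] concerns all square-integrable signals.

Our observation is that decoupling works for all signals if it is applied *just after the first warp*. An operator with a Lipschitz kernel on a bounded domain is almost unchanged when composed with a small deformation. This removes the decomposition over layers, the commutators of the warps, and all estimates on later layers (§4). The estimates that remain are proved in full from one identity (§3).

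That identity has clear precedents. Substituting the deformation and splitting off its Jacobian, followed by a mean value estimate, goes back to [1, Lemma E.1]; see also [2, 5] and [8, Lemma 23]. Chung [9, Lemma 4.9] proves an absorption bound for one-dimensional pooling using Schur's test. Our contribution is to stop the argument at the first warp, and to obtain absorption and commutation from a single computation.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and open, with volume $|\Omega|$. Signals lie in $L^2(\Omega,\mathcal H)$ for a Hilbert space $\mathcal H$, and are extended by zero when convolved. We write $[A,B]=AB-BA$.

**Integral operators.** We use the same letter for an operator and its operator-valued kernel, so $Ty(u)=\int_\Omega T(u,v)y(v)\,dv$. The Cauchy–Schwarz inequality and Young's inequality $\|e*f\|_2\le\|e\|_1\|f\|_2$ give, respectively,

$$\|T\|\le|\Omega|\sup_{u,v}\|T(u,v)\|,\qquad\quad \|T\|\le\|e\|_1\ \text{ if }\ \|T(u,v)\|\le e(u-v).\tag{1}$$

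**Deformations.** Let $\rho(u)=u-\tau(u)$ be a $C^1$-diffeomorphism of $\Omega$ onto itself, and put

$$L_\tau x=x\circ\rho,\qquad \varepsilon=\|\nabla\tau\|_\infty\le\tfrac12,\qquad \delta=\|\tau\|_\infty .$$

We use the mean value inequality $|\tau(u)-\tau(v)|\le\varepsilon|u-v|$. It holds if $\Omega$ is convex, and for any $\Omega$ if $\tau$ and its norms are defined on $\mathbb R^d$ as in [2]. Appendix C treats other domains and signals on all of $\mathbb R^d$.

For $t\in[0,1]$, the map $\rho_t=\mathrm{id}-t\tau$ is injective, and its Jacobian determinant lies between $(1-\varepsilon)^d$ and $(1+\varepsilon)^d$. With $J=\det\nabla\rho$, it follows that

$$0<J\le2^d,\qquad |1-J|\le2^d\varepsilon,\qquad \|f\circ\rho_t\|_{L^2(\Omega)}\le2^{d/2}\|f\|_{L^2(\mathbb R^d)}.\tag{2}$$

### 2.1 Warped convolutional kernel networks

The network of [4], with the standing assumptions it takes from [2], is

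$$\Psi_n=A_nW_nM_nP_nA_{n-1}\cdots A_1W_1M_1P_1A_0,\qquad W_n=I.$$

**Pooling and patch extraction.** Let $h$ be a Gaussian with $\|h\|_1\le1$, and let $h_\sigma(u)=\sigma^{-d}h(u/\sigma)$. For $u\in\Omega$,

$$A_kx(u)=(h_{\sigma_k}*x)(u),\qquad P_kA_{k-1}x(u)=\big((h_{\sigma_{k-1}}*x)(u+c)\big)_{c\in S_k}.$$

Patches carry the $L^2$ norm of a probability measure on the patch shape $S_k$. Both operators therefore have norm at most one. As in [2], the relative patch size is a fixed constant $\kappa$, meaning that $|c|\le\kappa\sigma_{k-1}$ for $c\in S_k$.

**Kernel mapping.** We have $M_ky(u)=\varphi_k(y(u))$, where the feature map $\varphi_k$ is nonexpansive and $\varphi_k(0)=0$. Since $M_k$ acts pointwise, $M_kL_\tau=L_\tau M_k$.

**Warping.** Each $W_k$ is a fixed linear operator with $\|W_k\|\le1$. Following [4], an operator $W$ is *spatially $L_w$-Lipschitz* if it is an integral operator whose kernel $W(u,v)$ is $L_w$-Lipschitz in each argument.

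## 3 Absorbing Deformations with Integral Operators

We compare $TL_\tau$ with both $T$ and $L_\tau T$. These are the cases $\alpha=\mathrm{id}$ and $\alpha=\rho$ of the following lemma.

**Lemma 1.** *Let $T$ have a bounded kernel, let $\alpha\in\{\mathrm{id},\rho\}$, and let $E$ be the operator with kernel $E(u,v)=T(u,v)-T(\alpha(u),\rho(v))$. Then*

$$\|TL_\tau x-(Tx)\circ\alpha\|\le3^d\big(\varepsilon\|T\|+\|E\|\big)\|x\|.$$

So it suffices to see how far the kernel moves. A Lipschitz kernel moves by at most $L_w\delta$ when one argument is deformed. A convolution kernel depends only on $u-v$, which has relative error at most $\varepsilon$ when both arguments are deformed. To record the outcome, set

$$g(a)=|a|\,\sup\{|\nabla h(z)|:\ |z|\ge|a|/2-\kappa\},$$

which is integrable on $\mathbb R^d$ because $h$ is Gaussian, and define

$$C_1=3^d,\qquad C_2=3^d|\Omega|,\qquad C_3=3^d(1+\|g\|_1),\qquad C_4=2^d\|\nabla h\|_1 .$$

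**Lemma 2.** *Let $W$ be spatially $L_w$-Lipschitz with $\|W\|\le1$. Then*

$$\begin{aligned}
&\text{(a)}&\|WL_\tau-W\|&\le C_1\varepsilon+C_2L_w\delta,\\
&\text{(b)}&\|[P_kA_{k-1},L_\tau]\|&\le C_3\varepsilon,\\
&\text{(c)}&\|A_kL_\tau-A_k\|&\le C_3\varepsilon+C_4\delta/\sigma_k.
\end{aligned}$$

Both lemmas are proved in Appendix A. The main theorem needs them only at the first layer, and needs (c) only when $n=1$.

## 4 Stability of Warped Convolutional Kernel Networks

Let $F=M_1P_1A_0$. Let $T=W_1$ if $n\ge2$, and $T=A_1$ if $n=1$. In both cases $\Psi_n$ is $TF$ followed by a nonexpansive map. Hence

$$\begin{aligned}
\|\Psi_n(L_\tau x)-\Psi_n(x)\|&\le\|TF(L_\tau x)-TF(x)\|\\
&\le\|F(L_\tau x)-L_\tau F(x)\|+\|(TL_\tau-T)F(x)\|\\
&\le\big(\|[P_1A_0,L_\tau]\|+\|TL_\tau-T\|\big)\|x\|.
\end{aligned}\tag{3}$$

The second step uses $\|T\|\le1$. The third uses $\|F(x)\|\le\|x\|$ and the fact that $M_1$ is nonexpansive and commutes with $L_\tau$. Inserting Lemma 2 into (3) proves the main result.

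**Theorem 1.** *Let $\|\nabla\tau\|_\infty\le1/2$, and let the warps $W_1,\dots,W_{n-1}$ be spatially $L_w$-Lipschitz. For every $x\in L^2(\Omega,\mathcal H_0)$,*

$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le\|x\|\cdot\begin{cases}(C_1+C_3)\,\varepsilon+C_2L_w\,\delta,&n\ge2,\\ 2C_3\,\varepsilon+C_4\,\delta/\sigma_1,&n=1.\end{cases}$$

*In particular, the bound of [4, Theorem 5] holds for every $n\ge1$:*

$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le\Big(\big(nC_1+(n+1)C_3\big)\|\nabla\tau\|_\infty+\big(nC_2L_w+C_4/\sigma_n\big)\|\tau\|_\infty\Big)\|x\|.\tag{4}$$

**Remark 1 (Constants).** The constant $C_4$ is that of [4], and $C_1,C_2$ depend only on $\Omega$. No constant depends on the scales $\sigma_k$, so $A_0$ may be arbitrarily close to the identity. The constant $C_3$ depends on $d$ and on the fixed architectural data $h$ and $\kappa$. The statement in [4] leaves this dependence implicit, but inherits it from [2, Lemma 5]. Appendix C shows that the dependence on $\kappa$ cannot be removed, and that $\rho$ cannot be allowed merely to map $\Omega$ into itself.

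### 4.1 Warps with an identity component

The hypothesis of [4] asks the whole warp to have a Lipschitz kernel, and (3) uses exactly this. The warp that motivates the hypothesis is $(I+ZZ^*)^{-1/2}$, where $Z$ collects finitely many invariance representers. On a continuous domain this operator has no Lipschitz kernel, since it is the identity plus a finite-rank correction. The correction does have one when the representers are Lipschitz (Appendix B).

Lemma 1 covers this case too, at the price of restoring the usual induction over layers.

**Theorem 2.** *Let $\|\nabla\tau\|_\infty\le1/2$. Suppose that $W_k=\lambda_kI+R_k$, where $\|W_k\|\le1$, $\lambda_k\in[0,1]$, and $R_k$ is spatially $L_w$-Lipschitz. Then*

$$\|[W_k,L_\tau]\|\le2C_1\varepsilon+2C_2L_w\delta,\tag{5}$$

*and (4) holds with $C_1$ and $C_2$ doubled.*

The proof is in Appendix B. The case $\lambda_k=0$ of (5) is [4, Theorem 4].

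**Conclusion.** Under the spatial smoothness hypothesis of [4], the first layer of a warped CKN suffices for stability, and depth costs nothing. Warps with an identity component satisfy the original bound by the same identity. We leave open whether linear growth in depth is necessary for them.

## A Proofs for Section 3

**Proof of Lemma 1.** Put $y=L_\tau x$. Substituting $\rho(v)$ for the variable of integration gives $Tx(\alpha(u))=\int_\Omega T(\alpha(u),\rho(v))J(v)y(v)\,dv$. Therefore

$$Ty-(Tx)\circ\alpha=T\big((1-J)y\big)+E(Jy).$$

By (2), the right side has norm at most $2^d(\varepsilon\|T\|+\|E\|)\cdot2^{d/2}\|x\|$, and $2^{3/2}<3$. ∎

**Proof of Lemma 2.** (a) Apply Lemma 1 with $T=W$ and $\alpha=\mathrm{id}$. Here $\|E(u,v)\|\le L_w\delta$, so $\|E\|\le|\Omega|L_w\delta$ by (1).

(b) Apply Lemma 1 with $T=P_kA_{k-1}$ and $\alpha=\rho$. With $\sigma=\sigma_{k-1}$, the kernel $T(u,v)$ sends a vector $\xi$ to the patch $(h_\sigma(u-v+c)\xi)_{c\in S_k}$. Put $a=(u-v)/\sigma$ and $b=(\rho(u)-\rho(v))/\sigma$, so that $|a-b|\le\varepsilon|a|\le|a|/2$. For $|s|\le\kappa$, every point of the segment from $a+s$ to $b+s$ has norm at least $|a|/2-\kappa$. The mean value theorem gives

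$$\|E(u,v)\|\le\sigma^{-d}\sup_{|s|\le\kappa}|h(a+s)-h(b+s)|\le\varepsilon\,\sigma^{-d}g\Big(\frac{u-v}{\sigma}\Big).$$

Thus $\|E\|\le\varepsilon\|g\|_1$ by (1).

(c) Part (b) with the one-point patch $\{0\}$ gives $\|[A_k,L_\tau]\|\le C_3\varepsilon$, so it remains to bound $L_\tau A_k-A_k$. The derivative of $h_{\sigma_k}*x$ is bounded pointwise by $q=|\nabla h_{\sigma_k}|*\|x(\cdot)\|$. Integrating along $t\mapsto\rho_t(u)$, and then using (2) and Young's inequality, we get

$$\|L_\tau A_kx-A_kx\|\le\delta\int_0^1\|q\circ\rho_t\|_{L^2(\Omega)}\,dt\le2^{d/2}\,\delta\,\frac{\|\nabla h\|_1}{\sigma_k}\|x\|.\qquad∎$$

This completes the proof of Theorem 1, which uses nothing from the remaining appendices.

## B Proofs for Section 4.1

**Proof of Theorem 2.** We have $[W_k,L_\tau]=[R_k,L_\tau]$ and $\|R_k\|\le2$. Lemma 1 with $T=R_k$ and $\alpha=\rho$ gives (5), because $\|E(u,v)\|\le2L_w\delta$.

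Each layer $F_k=W_kM_kP_kA_{k-1}$ is nonexpansive and sends $0$ to $0$. By (5) and Lemma 2(b),

$$\|F_k(L_\tau y)-L_\tau F_k(y)\|\le\eta\|y\|,\qquad \eta=(2C_1+C_3)\varepsilon+2C_2L_w\delta.$$

For $G_k=F_k\circ\dots\circ F_1$ and $G_0=I$, it follows that

$$\|G_k(L_\tau x)-L_\tau G_k(x)\|\le\|G_{k-1}(L_\tau x)-L_\tau G_{k-1}(x)\|+\eta\|x\|.$$

Since $\Psi_n=A_nG_n$, the left side of (4) is at most $(n\eta+\|A_nL_\tau-A_n\|)\|x\|$. Lemma 2(c) finishes the proof. ∎

**The warped kernel.** For completeness we derive the warp itself. This is the standard Woodbury computation, in the spirit of [10], and we claim no novelty for it.

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$, and let $z_1,\dots,z_m\in\mathcal H$. Define $Za=\sum_ia_iz_i$, $K_z=Z^*Z$ and $B=I+ZZ^*$. The warped inner product $\langle f,Bf'\rangle$ gives an equivalent norm, so it defines an RKHS $\mathcal H^\circ$ on the same functions. Evaluation at $x$ is represented in $\mathcal H^\circ$ by $B^{-1}k(x,\cdot)$. From $BZ=Z(I+K_z)$ we get $B^{-1}=I-Z(I+K_z)^{-1}Z^*$, and hence

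$$k^\circ(x,x')=k(x,x')-z(x)^\top(I+K_z)^{-1}z(x'),\qquad z(x)=(z_i(x))_{i\le m}.$$

The map $k(x,\cdot)\mapsto k^\circ(x,\cdot)$ extends to the linear operator $B^{-1}$. These are Theorems 2 and 3 of [4]. Composing with the isometry $B^{1/2}:\mathcal H^\circ\to\mathcal H$ expresses the warp as $B^{-1/2}$, which has norm at most one.

**Its spatial kernel.** Now let the $z_i$ be signals in $L^2(\Omega,\mathcal H_k)$, and put $Z(u)a=\sum_ia_iz_i(u)$. Write $(1+s)^{-1/2}=1+s\,p(s)$, where $|p(s)|\le1/2$ for $s\ge0$. Then

$$B^{-1/2}=I+R,\qquad R(u,v)=Z(u)\,p(K_z)\,Z(v)^*.$$

If $Z(\cdot)$ is bounded by $\beta$ and is $\ell$-Lipschitz, Theorem 2 applies with $L_w=\beta\ell/2$.

The operator $I+R$ itself has no bounded kernel. Otherwise its compression to scalar signals along a fixed unit vector of $\mathcal H_k$ would be Hilbert–Schmidt. But that compression is the identity on $L^2(\Omega)$ plus an operator of finite rank.

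## C Scope of the Assumptions

**Nonconvex domains.** Suppose $\tau$ is defined only on $\Omega$, and any $u,v\in\Omega$ are joined in $\Omega$ by a path of length at most $r|u-v|$. This holds, for example, on bounded connected Lipschitz domains. Then $\tau$ is $r\varepsilon$-Lipschitz. If $r\varepsilon\le1/2$, our proofs apply with $r\varepsilon$ in place of $\varepsilon$. Otherwise nonexpansiveness gives

$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le(1+2^{d/2})\|x\|\le2r(1+2^{d/2})\varepsilon\|x\|.$$

So the stability bounds hold after enlarging $C_1$ and $C_3$ by a factor that depends only on $\Omega$.

**Signals on the whole space.** One may instead let signals live on $\mathbb R^d$ and require the Lipschitz kernels to vanish outside $\Omega\times\Omega$. Every $C^1$ field $\tau$ with $\varepsilon\le1/2$ is then allowed, including translations, since $\rho$ is a bijection of $\mathbb R^d$ by the contraction principle. The error kernels $E$ of the warps vanish outside $(\Omega\cup\rho^{-1}\Omega)^2$. The proofs therefore apply with $(1+2^d)|\Omega|$ in place of $|\Omega|$.

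**Surjectivity cannot be dropped.** Take $\Omega=(0,1)$, $n=1$, $\varphi_1=\mathrm{id}$ and $\tau(u)=tu$, and let $x$ be the indicator of $(1-t,1)$. Then $\rho$ maps $\Omega$ into itself and $L_\tau x=0$. Positivity of $h$ gives $\|\Psi_1(x)\|\ge\gamma t$ with $\gamma>0$ independent of $t$. The right side of (4) is $O(t^{3/2})$, so (4) fails as $t\to0$.

**Dependence on $\kappa$ cannot be dropped.** We use the familiar fact that a small dilation displaces high frequencies [1]. Take $\Omega=(-3,3)$, $n=1$, $S_1=[-1,1]$ with the uniform measure, $\sigma_1=1$, and $\mathcal H_0=\mathbb R^2\cong\mathbb C$. Let

$$\varphi_1(z)=2^{-1/2}\big(\|z\|,\ z\otimes z/\|z\|\big),\qquad\varphi_1(0)=0.$$

This positively homogeneous map preserves norms and satisfies $\langle\varphi_1(z),\varphi_1(z')\rangle\ge\langle z,z'\rangle$, so it is nonexpansive. If the constants in (4) were independent of $\kappa$, letting $\sigma_0\to0$ would give a bound $C(\varepsilon+\delta)\|x\|$ for the network $A_1M_1P_1$.

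Let $x(u)=e^{i\omega u}\mathbf 1_{[-2,2]}(u)$ and $\tau=t\psi$, where $\psi\in C_c^\infty(\Omega)$ and $\psi(u)=u$ on $[-5/2,5/2]$. For small $t>0$, the signal $L_\tau x$ equals $e^{i\omega(1-t)u}$ on an interval and vanishes elsewhere. Let $\Pi$ project patches orthogonally onto the real plane $\mathbb C\,e^{i\omega c}$. Pairing with $(0,\sqrt2\,\Pi)$ is a functional of norm $2$ that sends $\varphi_1(z)$ to

$$\|\Pi z\|^2/\|z\|\in[0,\|\Pi z\|].$$

This value is $1$ on the patches of $x$ centered in $[-1,1]$. On every patch of $L_\tau x$ it is at most $1/(\omega t)$, as one sees by integrating $e^{-i\omega tc}$ over an interval. The functional commutes with $A_1$. As $\omega\to\infty$, the distance between the two outputs therefore has lower limit at least $\frac12\|A_1\mathbf 1_{[-1,1]}\|>0$, independently of $t$. The supposed bound is $O(t)$ uniformly in $\omega$, which is a contradiction for small $t$.
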